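# On the inference of parsimonious indel scenarios when the column order is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple alignment records which nucleotides are homologous. It also puts its columns in a linear order, which homology determines only in part. We ask how much the optimum of the unit-cost Indel Parsimony Problem depends on this order, and whether a good order can be found. The dependence is unbounded, already for four species. Even the alignment with the fewest gaps can require $\Omega(k^{3/2})$ indels, where $k$ is the minimum over all orders. Our main result is a deterministic polynomial-time algorithm that, on any tree, finds an order and a scenario with at most $k\cdot 2^{O(\sqrt{\log k\log\log k})}=k^{1+o(1)}$ indels. Computing $k$ is NP-hard, and under the Unique Games Conjecture so is approximating it within any constant factor. Both hardness results hold on binary trees, and also when only deletions are allowed, a case that is polynomial for a fixed order.

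*Keywords:* Insertions and deletions; ancestral sequences; alignment posets; approximation algorithms.

## 1. Background and Motivation

The Indel Parsimony Problem (IPP) of Chindelevitch, Li, Blais and Blanchette [4] asks for the fewest insertions and deletions that explain a given alignment on a given tree. The alignment is assumed to be *phylogenetically correct*: two nucleotides share a column exactly when they descend from the same ancestral nucleotide.

This assumption fixes the columns but leaves some freedom in their order. If no chain of comparisons in the extant sequences relates two columns, either may be written first. It is noted in [4] that, on a single branch, the way deleted and inserted columns are interleaved between two anchors does not affect the cost. On a whole tree the situation is different. Two columns that never meet in an extant species may both be forced into an ancestor. The order in which the aligner happened to print them then becomes part of the ancestral genome.

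We therefore ask: *how many indels can this arbitrary choice create, and how nearly can they be avoided when only the homology is known?* We treat the order as an unknown, and write $k$ for the smallest unit-cost IPP optimum over all orders. This is also the smallest number of events in any history with the given homology.

We first show that a correct alignment may cost far more than $k$, even if it has as few gaps as possible (Section 3). We then show that $k$ is NP-hard to compute and, under the Unique Games Conjecture, to approximate within any constant factor (Section 4). Sections 5–7 give a polynomial-time algorithm that finds a scenario with $k^{1+o(1)}$ events. Its guarantee depends on neither the number of species nor the sequence lengths.

## 2. Related work

Exact methods for a given alignment are due to Fredslund et al. [7], Chindelevitch et al. [4], and Snir and Pachter [21]. For a fixed order, the deletion-only case is polynomial [4, 16]. Recent parsimony methods are surveyed in [17].

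It is well known that homology only orders the columns partially; see Pachter [19]. Lunter et al. [13] compute the likelihood of such a homology structure when indels affect single nucleotides. Linearizing two partial orders so as to minimize breakpoints is studied in [10]. Tree alignment has a 2-approximation and an approximation scheme [23], but these algorithms choose the homology themselves, and the ancestors they build need not be admissible for a prescribed one. We know of no earlier work that optimizes the IPP over column orders.

Several ingredients of our proofs are borrowed.

- The algorithm uses Dollo reconstruction [6] and the standard heavy-path decomposition.
- Its linear program has one distance per level of a hierarchy, as in [2]. Its main constraint is a fractional form of the rule of Aho et al. [1] for rooted triplets.
- The rounding uses region growing [12, 20, 5], with geometrically increasing thresholds as in Zwick's algorithm for Horn formulas [24].
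- The connection between consecutive pairs in a linear extension and acyclicity is classical [3].
- The reduction from Unique Games adapts the cyclic tests of Svensson [22] and Guruswami and Lee [8] for feedback vertex set. We do not use their theorems directly, because in the plain reduction every vertex costs some deletions whether or not it belongs to the feedback set.

## 3. Problem definition

### 3.1. Basic definitions

Let $T$ be a rooted tree in which every internal node has at least two children, and let $T_v$ be the subtree rooted at $v$. There are $L$ ordinary columns. As in [4], there are also two extra columns, $\vdash$ and $\dashv$, which begin and end every sequence; we omit them in examples.

Each leaf $\ell$ carries a sequence $A_\ell$ of distinct columns, and every column occurs at some leaf. The orders of the leaf sequences are assumed to generate a partial order $\prec$.

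**Definition 1 (Column order).** A *column order* is a linear extension $\pi$ of $\prec$.

Column orders correspond exactly to the alignments with the given homology.

**Definition 2 (Scenario).** A column is *forced* at an internal node $u$ if $u$ lies on the path between two leaves containing it. Let $F_u$ be the set of forced columns, with $F_\ell=A_\ell$ at the leaves. A *scenario* is a column order $\pi$ together with a set $A_u\supseteq F_u$ at each internal node, read as a sequence in the order $\pi$. The *minimal scenario* for $\pi$ has $A_u=F_u$ everywhere.

**Definition 3 (Cost).** The *anchors* of an edge $(u,v)$, with $u$ the parent, are the columns of $A_u\cap A_v$. Each interval between consecutive anchors costs one deletion if it meets $A_u\setminus A_v$, and one insertion if it meets $A_v\setminus A_u$. The cost of a scenario is the total over all edges. The least cost of a scenario with order $\pi$ is $\mathrm{ipp}(\pi)$.

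This is the unit-cost model of [4]. The *support* of a column is the set of nodes containing it.

**Lemma 3.1.** *Removing an ordinary column from a whole connected component of its support does not increase the cost. Hence $\mathrm{ipp}(\pi)$ is attained by a scenario in which every support is connected.*

**Proof.** On an edge inside the component, two anchor intervals merge. On an edge leaving it, an insertion or deletion shrinks or disappears. For the second claim, all nodes $u$ with the column in $F_u$ lie in one component, and the other components can be removed. □

### 3.2. The Order-Free Indel Parsimony Problem

**ORDER-FREE IPP**

**Given:** The tree $T$ and the leaf sequences.

**Find:** A scenario of cost $k=\min_\pi \mathrm{ipp}(\pi)$.

A *history* starts from a root sequence and applies a series of events along each edge. An event deletes a contiguous block or inserts a block of new nucleotides.

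**Proposition 3.2.** *The least number of events in a history that produces the leaf sequences, with their given homology, is $k$.*

**Proof.** A scenario with connected supports becomes a history if, on each edge, we perform the deletions and then the insertions.

Conversely, given a history, order all of its nucleotides as follows. Start with the root sequence, process the insertions chronologically, and place each new block immediately after its left neighbour. Every sequence of the history respects the resulting order, and each event has cost one.

Supports are connected, so the triangle inequality of [4, Theorem 3.1] applies along each edge. The cost of an edge is therefore at most its number of events. Finally, remove the nucleotides that reach no leaf, using Lemma 3.1. □

### 3.3. Dependence of the IPP on the column order

Our examples and hardness proofs share a construction. Let $Z_1,\dots,Z_m$ be nonempty sequences that partition the ordinary columns, and let $W\ge1$. A *comb* is a binary tree with a spine from which the following hang, in order:

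1. some *auxiliary* subtrees, each having the same sequence at all its leaves;
2. $W+2$ rounds of leaves, each round carrying $Z_1,\dots,Z_m$.

Let $g_\pi(S)$ be the number of gaps (maximal runs of missing columns) in the row of a sequence $S$. Let $\mathrm{br}(\pi)$ count the pairs of ordinary columns that are consecutive in some $Z_i$ but not in $\pi$. Exactly one $Z_i$ has no leading gap, and exactly one has no trailing gap. Thus
$$g(\pi):=\sum_i g_\pi(Z_i)=2m-2+\mathrm{br}(\pi).$$

**Lemma 3.3.** *On a comb,*
$$W g(\pi)\le \mathrm{ipp}(\pi)\le (W+2)g(\pi)+\sum_S g_\pi(S),$$
*where the sum has one term for each auxiliary subtree. The upper bound is achieved without insertions.*

**Proof.** The first and last rounds force every column at the parent of every leaf in the other $W$ rounds. This gives the lower bound. For the upper bound, put all columns on the spine, and give each auxiliary subtree its own sequence throughout. □

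**Theorem 3.4.**

*(a) For every even $L$, there is an instance with four leaves in which $k\le4$ but some order has $\mathrm{ipp}(\pi)=2L$.*

*(b) There are instances on binary trees, with $k$ arbitrarily large, in which the alignment with the fewest gaps has $\mathrm{ipp}(\pi)=\Omega(k^{3/2})$.*

**Proof.** (a) On the tree $((1,2),(3,4))$, give leaves 1 and 3 the sequence $x_1\cdots x_m$, and leaves 2 and 4 the sequence $y_1\cdots y_m$. All columns are forced at all internal nodes. The order $x_1\cdots x_my_1\cdots y_m$ costs 4, whereas $x_1y_1\cdots x_my_m$ costs $4m$.

(b) Take columns $(i,j)$ for $1\le i,j\le m$, and set
$$Z_j=(1,j)\cdots(m,j),\qquad S_i=(i,1)\cdots(i,m).$$
Form a comb with $W=m$ and one auxiliary subtree for each $S_i$. Lemma 3.3 and the order $Z_1\cdots Z_m$ give $k=\Theta(m^2)$.

The rows of the $m+2$ rounds never have more than $(m+2)m(m+1)$ gaps in total. Give each auxiliary subtree more leaves than this. An alignment with the fewest gaps must then keep every $S_i$ contiguous, so its order is $S_1\cdots S_m$. This order has $\mathrm{br}(\pi)=m(m-1)$, and hence $\mathrm{ipp}(\pi)\ge m^2(m-1)$. □

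## 4. Computational complexity of the Order-Free IPP

**Theorem 4.1.** *Computing $k$ is NP-hard. Assuming the Unique Games Conjecture, approximating $k$ within any constant factor is NP-hard. Both statements hold on binary caterpillars, whether or not insertions are allowed.*

**Proof.** See Appendix A. □

A proof of the Unique Games Conjecture [11] has been announced in a recent preprint [18]. We keep it as an explicit hypothesis, and no other result of this paper uses it.

## 5. From scenarios to chains

We now replace the tree by a family of chains that should be kept together. The family is computed from the input alone. We assume $k\ge1$, since $k=0$ means that all leaves are identical.

### 5.1. Reducing the number of columns

Suppose that an ordinary column $b$ occurs at exactly the same leaves as a column $a$, always immediately after it. Remove $b$. By Lemma 3.1, this does not increase $k$. Conversely, $b$ can be restored at no cost, immediately after $a$ and at the same nodes. Restoring it takes minimal scenarios to minimal scenarios. We assume that this reduction has been applied exhaustively.

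For the analysis, fix an optimal scenario $(\pi^*,A^*)$ with connected supports. A pair $(a,b)$ is *adjacent* at a node $u$ if $b$ immediately follows $a$ in $A_u^*$.

**Definition 4 (Breakpoint).** A *breakpoint* consists of an edge and a pair $(a,b)$ that is adjacent at one end of the edge but not at the other, although that other end contains $a$ or $b$.

An anchor interval of cost 0, 1 or 2 contributes 0, 3 or 4 breakpoints, respectively. So there are at most $3k$ breakpoints.

**Lemma 5.1.** *If $(a,b)$ is adjacent at $u$ but not at $w$, and $A_w^*$ contains $a$ or $b$, then $(a,b)$ has a breakpoint on the path from $u$ to $w$. Consequently, $L\le3k$.*

**Proof.** One of the two columns is present along the whole path. Take the first edge on which the adjacency is lost.

For an ordinary column $b$, let $a$ be its predecessor at some leaf. Since $b$ was not removed, another leaf contains $a$ or $b$ without this adjacency. Hence $(a,b)$ has a breakpoint, and different columns $b$ give different breakpoints. □

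### 5.2. Links and demands

Call a node *mixed* if the leaves below it are not all identical. Let $\omega(u)$ count the mixed nodes of $T_u$ that have no mixed child. Their subtrees are disjoint and have positive cost, so $\omega(\mathrm{root})\le k$.

At each mixed node $u$, choose a child of largest $\omega$ as the *heavy* child, and call the other children *light*. A mixed light child $v$ has $1\le\omega(v)\le\omega(u)/2$, and no light node lies strictly below an unmixed node. A root-to-leaf path therefore contains at most
$$\lambda=\lfloor\log_2k\rfloor+1$$
light nodes. Let $T_v^+$ be $T_v$ together with the edge above $v$. Then every edge lies in $T_v^+$ for at most $\lambda$ light nodes $v$.

For a node $v$ with parent $u$, put $X_v=F_u\cap F_v$. These are exactly the columns that occur both at a leaf inside $T_v$ and at a leaf outside it. In particular, a column of $F_u$ lies in $X_v$ if and only if it occurs at a leaf of $T_v$.

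**Definition 5 (Links and demands).** Let $v$ be light, with parent $u$.

- A *link* of $v$ is a pair $(a,b)$ of columns of $X_v$ such that $b$ immediately follows $a$ at every leaf of $T_v$ containing either of them.
- The links partition $X_v$ into *chains*, possibly of a single column. Each chain is increasing in $\prec$.
- Each chain $Z\ne F_u$ defines a *demand* $(Z,Y)$, where $Y=F_u\setminus Z$.
- An order $\pi$ *breaks* a link $(a,b)$ of this demand if it places a column of $Y$ between $a$ and $b$.

Let $J$ be the number of demands and $\Phi(\pi)$ the number of broken links, both summed over all light nodes.

**Theorem 5.2.** *We have $\Phi(\pi^*)\le3\lambda k$ and $J\le13\lambda k$. For every order $\pi$, the minimal scenario costs at most $2\Phi(\pi)+35\lambda k$.*

**Proof.** *Broken links.* A link of $v$ broken by $\pi^*$ is adjacent at a leaf of $T_v$. At the parent of $v$, both of its columns are present but not adjacent. It therefore has a breakpoint in $T_v^+$. Each breakpoint is counted at most $\lambda$ times, so $\Phi(\pi^*)\le3\lambda k$.

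*Demands.* Let $v$ have $c_v$ chains. Each chain but one ends at a column $a\ne{\dashv}$. Let $b$ follow $a$ at some leaf of $T_v$. Since $(a,b)$ is not a link, there are two cases.

- Some leaf of $T_v$ contains $a$ or $b$ without the adjacency. Then $(a,b)$ has a breakpoint in $T_v$. This case occurs at most $3\lambda k$ times in total.
- There is no such leaf. Then $b\notin X_v$, so all leaves containing $b$ lie in $T_v$, and $b$ determines $a$. This case occurs at most $\lambda L\le3\lambda k$ times.

Thus $\sum_v(c_v-1)\le6\lambda k$, and the nodes with $c_v\ge2$ give at most $12\lambda k$ demands. If $c_v=1$ and $v$ gives a demand, some column forced at its parent occurs at no leaf of $T_v$. Then $T_v^+$ has positive cost in $A^*$, which is true of at most $\lambda k$ light nodes. Hence $J\le13\lambda k$.

*Cost of the minimal scenario.* Each column is inserted at most once, so there are at most $L\le3k$ insertions. Edges below an unmixed node cost nothing. It remains to count the deletions on edges leading to light or heavy children.

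On an edge $(u,v)$ with $v$ light, a deleted run is followed in $F_u$ by a column of $X_v$. That column either begins the chain of a demand or ends a broken link. There are at most $J+\Phi(\pi)$ such deletions in total.

Now let $w$ be the heavy child of $u$. Consider a run deleted on $(u,w)$, with first column $b$, and let $a\in X_w$ be the predecessor of $b$ in $F_u$. The column $b$ occurs at a leaf below $u$ but at none below $w$. So $b\in X_v$ for some light child $v$ of $u$. In at most $J+\Phi(\pi)$ cases, $b$ begins the chain of a demand of $v$ or ends a broken link of $v$.

In all other cases, $(a,b)$ is a link of $v$. It is adjacent at a leaf of $T_v$, while some leaf of $T_w$ contains $a$ but not $b$. By Lemma 5.1, we may charge the run to a breakpoint of $(a,b)$ in $T_v^+$ or $T_w^+$.

The run is determined by $u$ and $b$. A breakpoint is therefore charged at most $\lambda$ times through a subtree $T_v^+$. It is charged at most once through a subtree $T_w^+$, because $T_w$ is a maximal subtree with no leaf containing $b$, and these subtrees are disjoint. The total cost is at most
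$$3k+2(J+\Phi(\pi))+3(\lambda+1)k\le2\Phi(\pi)+35\lambda k.\qquad□$$

## 6. Integer Linear Programming formulation

Write the demands as $(Z_j,Y_j)$, and let $\Phi^*=\min_\pi\Phi(\pi)$. If $J=0$, any order will do, so assume $J\ge1$.

Keeping a link unbroken is a disjunctive condition, since each column of $Y_j$ may go on either side of it. We avoid the disjunction by describing an order as a hierarchy of blocks. A chain may be split free of charge inside a block that contains no column of $Y_j$. The program below counts the other splits, and so measures $\Phi$ only approximately.

With logarithms in base 2, set
$$N=\max\{16,J(L+2)\},\qquad D=\left\lceil\sqrt{\log N/\log\log N}\,\right\rceil,\qquad B=\lceil N^{1/D}\rceil.$$
We use the following 0-1 variables.

- For $0\le s\le D$ and columns $a,b$, the variable $x_s(a,b)$ indicates that the level-$s$ block of $a$ comes strictly after that of $b$. We write $r_s(a,b)=x_s(a,b)+x_s(b,a)$.
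- Each link of each demand has a *payment* variable. For $z,z'\in Z_j$, let $p_j[z,z']$ be the sum of the payments of the links of $Z_j$ between $z$ and $z'$.

The objective is to minimize the total payment, subject to
$$
\begin{aligned}
&x_s(a,b)=0 &&\text{if } a\preceq b \text{ or } s=0, &&(1)\\
&x_s(a,c)\le x_s(a,b)+x_s(b,c) &&\text{for all } a,b,c,s, &&(2)\\
&r_D(a,b)\ge1 &&\text{if } a\ne b, &&(3)\\
&r_{s+1}(z,z')\le r_s(z,y)+p_j[z,z'] &&\text{for } z,z'\in Z_j,\ y\in Y_j,\ s<D. &&(4)
\end{aligned}
$$

**Lemma 6.1.** *The program has a solution of value at most $2BD(\Phi^*+J)$.*

**Proof.** Take an order attaining $\Phi^*$, and number its positions from 0. At level $s$, place position $i$ in block $\lfloor i/B^{D-s}\rfloor$. This defines the variables $x_s$ and satisfies (1)–(3). Pay for a link of $Z_j$ exactly when the deepest block containing both of its columns meets $Y_j$.

To check (4), suppose that $r_{s+1}(z,z')=1$ and $r_s(z,y)=0$. Walk along $Z_j$ from $z$ to $z'$, and take the first link that leaves the level-$(s+1)$ block of $z$. The deepest block containing this link includes the level-$s$ block of $z$, and hence $y$. So the link is paid for.

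Suppose that $\Phi_j$ links of $Z_j$ are broken. In the order restricted to $Z_j\cup Y_j$, at most $2\Phi_j+2$ consecutive pairs have one member in each set. Any block meeting both sets contains such a pair, so there are at most $2\Phi_j+2$ such blocks at each level $s<D$. Each is the deepest common block of at most $B-1$ links of $Z_j$. Summing over levels and demands gives the bound. □

## 7. Fractional relaxation and divide-and-conquer rounding

We now let the variables range over $[0,1]$ and solve the resulting polynomial-size linear program. Let $P$ be its optimum.

An ordered partition *respects* $\prec$ if, whenever $a\prec b$, the part of $a$ does not come after the part of $b$. Put $\kappa=\lceil\log N\rceil$ and $M=4(\kappa^2+1)$.

**Lemma 7.1.** *Fix a level, with variables $x$ and $r$. Let $U$ be a set of columns, and let $\mathcal F$ be a list of at most $N$ nonempty subsets of $U$, each of $r$-diameter at most $\delta>0$. Write $m(S)$ for the number of members of $\mathcal F$ that meet $S$. In polynomial time, one can find an ordered partition $U_1,\dots,U_t$ of $U$ that respects $\prec$, has parts of $r$-diameter at most $M\delta$, and satisfies $\sum_i m(U_i)\le2|\mathcal F|$.*

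**Proof.** Let $\gamma=1+1/\kappa$. We show that any $S\subseteq U$ of diameter greater than $M\delta$ splits into two nonempty parts $S_1,S_2$, respecting $\prec$, with
$$m(S_1)^\gamma+m(S_2)^\gamma\le m(S)^\gamma.\tag{5}$$
Repeated splitting then gives $\sum_i m(U_i)\le\sum_i m(U_i)^\gamma\le|\mathcal F|^\gamma\le2|\mathcal F|$.

Let $m=m(S)$, and call the $m$ nonempty intersections of members of $\mathcal F$ with $S$ *traces*. Choose $a,b\in S$ with $x(a,b)>M\delta/2$, and define
$$O_i=\{c\in S:x(a,c)\le i\delta\},\qquad I_i=\{c\in S:x(c,b)\le i\delta\}.$$
By (1) and (2), $O_i$ contains $a$ and is closed upwards in $S$, while $I_i$ contains $b$ and is closed downwards. For $K=M/4$, the sets $O_K$ and $I_K$ are disjoint by (2). One of them therefore contains at most $m/2$ whole traces. Assume that it is $O_K$; the other case is symmetric.

Let $n_i$ count the traces contained in $O_i$. Some $0\le i<K$ satisfies $n_{i+1}\le2^{1/\kappa}n_i$, for otherwise $n_1\ge1$ and $n_K>2^{(K-1)/\kappa}\ge N$. Take $S_1=S\setminus O_i$ and $S_2=O_i$.

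A trace meeting $O_i$ is contained in $O_{i+1}$. Hence
$$m(S_2)^\gamma\le n_{i+1}^\gamma\le2^{1/\kappa}n_i(m/2)^{1/\kappa}=n_i\,m^{1/\kappa}.$$
Also, $m(S_1)^\gamma=(m-n_i)^\gamma\le(m-n_i)m^{1/\kappa}$. Adding the two bounds gives (5). □

Set $\eta_s=\tfrac12(2M)^{s-D}$.

**Algorithm: OrderColumns**

*Initialization.* Scan each chain $Z_j$. Cut it at a link whenever the payment accumulated since the previous cut, including that link, exceeds $\eta_0$. Call the resulting subchains *strands*. Let $\mathcal P_0$ have a single part, containing all columns.

*Recursion.* For $s=0,\dots,D-1$, do the following for every part $U$ of $\mathcal P_s$.

1. List the *live fragments* of $U$. These are the nonempty intersections of $U$ with the strands of those demands $j$ for which $U\cap Y_j\ne\emptyset$.
2. Replace $U$ by the ordered partition of Lemma 7.1, applied to these fragments with the variables of level $s+1$ and $\delta=2\eta_s$.

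Call the resulting ordered partition $\mathcal P_{s+1}$.

*Termination.* Return the order $\pi$ given by $\mathcal P_D$.

**Lemma 7.2.** *The algorithm returns a column order with*
$$\Phi(\pi)\le2^{O(\sqrt{\log N\log\log N})}(\Phi^*+J).$$

**Proof.** We claim that the parts of $\mathcal P_s$ have $r_s$-diameter at most $\eta_s$. This holds for $s=0$ by (1). Suppose that it holds for $s$. The payment within a strand is at most $\eta_0$, so by (4) every live fragment has $r_{s+1}$-diameter at most $\eta_s+\eta_0\le2\eta_s$. There are at most $\sum_j|Z_j|\le N$ fragments. Lemma 7.1 therefore applies, and gives parts of diameter at most $2M\eta_s=\eta_{s+1}$.

Since $\eta_D=1/2$, constraint (3) shows that the final parts are single columns. Every refinement respects $\prec$, so $\pi$ is a column order.

Let $\sigma\le J+P/\eta_0$ be the number of strands. Every live fragment at level $s+1$ is a piece of a live fragment at level $s$. By Lemma 7.1, level $s$ thus has at most $2^s\sigma$ live fragments, which are divided into at most $2^{s+1}\sigma$ pieces. All fragments and pieces are contiguous in their chains, because the partitions respect $\prec$.

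Fewer than $\sigma$ links are cut during initialization. Consider any other broken link of $Z_j$, and the last level at which its columns share a part. That part is an interval of $\pi$, so it meets $Y_j$. The link therefore joins two consecutive pieces of a live fragment. Using Lemma 6.1, we obtain
$$\Phi(\pi)\le\sigma+\sum_{s<D}2^{s+1}\sigma\le2^{D+1}\sigma=O\big(BD(4M)^D\big)(\Phi^*+J).$$
As $M=O(\log^2N)$, our choice of $D$ and $B$ gives the stated bound. □

**Theorem 7.3.** *There is a deterministic polynomial-time algorithm that, given any instance of the unit-cost Order-Free IPP with optimum $k$, returns a scenario of cost at most*
$$k\cdot2^{O(\sqrt{\log k\log\log k})}.$$
*The factor is understood to be $O(1)$ for bounded $k$.*

**Proof.** Reduce the columns, compute the demands, and run OrderColumns. Return the minimal scenario for the resulting order, with the removed columns restored. None of these steps needs the value of $k$.

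Lemma 5.1 and Theorem 5.2 give $N=O(\lambda k^2)$ and $\Phi^*+J\le16\lambda k$. Lemma 7.2 now bounds $\Phi(\pi)$, and the last statement of Theorem 5.2 bounds the cost. □

The same approximation factor holds when every indel of length $l$, on every branch, costs $\alpha l+\beta$ with $\alpha,\beta\ge0$. Here $k$ still denotes the unit-cost optimum. To see this, delete from $T$ the nodes $u$ with a given column in $F_u$. Each remaining component has a leaf without that column, so every scenario changes its state in that component or on its attaching edge. The minimal scenario does so exactly once per component. It therefore minimizes the total indel length, whatever the order.

## 8. Conclusion and future work

Phylogenetic correctness of an alignment does not ensure that its parsimony score is bounded in terms of the true number of indels. Reordering the columns repairs this, in polynomial time, up to a subpolynomial factor. Assuming the Unique Games Conjecture and P $\ne$ NP, that factor cannot be made constant. These are worst-case results, and we have not measured the effect on biological data.

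The following questions remain.

- Our upper and lower bounds do not meet. Is a factor polylogarithmic in $k$ achievable?
- Is the problem fixed-parameter tractable in the number of species?
- What can be guaranteed when costs depend on the branch?

## Appendix A. Hardness proofs for the Order-Free IPP

All upper bounds below use only deletions, and all lower bounds hold for arbitrary scenarios. The proofs therefore cover both versions of Theorem 4.1.

### A.1. NP-hardness

Let $G$ be a loopless digraph with $\nu$ vertices and $\mu$ arcs. Let $\varphi$ be the minimum size of a feedback vertex set of $G$.

For $h\ge1$, define a comb with one sequence
$$Z_w=(w,0)(w,1)\cdots(w,h)$$
for each vertex $w$. For each arc $w\to w'$ and each $0\le t<h$, add a single auxiliary leaf with sequence $(w,t)(w',t+1)$. The tree is a binary caterpillar, and sorting by $t$ gives a column order. Each auxiliary row has at most three gaps.

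**Lemma A1.** *Every column order has $\mathrm{br}(\pi)\ge h\varphi$. If $h=1$, equality is attained.*

**Proof.** Fix $t$, and consider the vertices $w$ for which $(w,t)$ and $(w,t+1)$ are consecutive in $\pi$. An arc $w\to w'$ between two of them forces $(w,t)$ before $(w',t)$. They therefore induce an acyclic graph, and at least $\varphi$ vertices remain. Sum over $t$.

For $h=1$, let $S$ be a minimum feedback vertex set. First list $(w,0)$ for $w\in S$. Then list the pairs $(w,0)(w,1)$ in a topological order of $G-S$. Finish with $(w,1)$ for $w\in S$. □

Take $h=1$ and $W=6\nu+3\mu+1$, and put $c=2\nu-2+\varphi\le3\nu$. Lemma 3.3 gives
$$Wc\le k\le(W+2)c+3\mu<W(c+1).$$
Thus $k$ determines $\varphi$, which is NP-hard to compute. This proves the first statement of Theorem 4.1.

### A.2. Definitions and tools

A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\sigma_{uv}$ of $[R]$ for each edge. A labelling $\psi$ satisfies $uv$ if $\psi(v)=\sigma_{uv}(\psi(u))$. The *value* is the largest fraction of edges that can be satisfied. The Unique Games Conjecture states that, for all $\varepsilon,\delta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\delta$.

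We need a degree bound independent of $\varepsilon$. The proof is the usual expander replacement (compare [14]).

**Lemma A2.** *Assume the conjecture. For every $\delta>0$ there is a $d$ such that, for every $\varepsilon>0$ and a suitable $R$, it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $3\delta$ on $d$-regular games. Parallel edges are allowed, and carry the same permutation.*

**Proof.** For some $d_0=d_0(\delta)$, one can construct in polynomial time $d_0$-regular multigraphs of every size whose nontrivial normalized eigenvalues have absolute value at most $\delta$ [9]. Put such a graph on the set of edges at each vertex of the game.

Both sides of the new game are copies of $E$. For each $e=uv$, take every neighbour $e'$ of $e$ in the expander at $u$, and every neighbour $e''$ of $e$ in the expander at $v$. Join the left copy of $e'$ to the right copy of $e''$, with permutation $\sigma_{uv}$. The new game is $d_0^2$-regular. The pair $e',e''$ determines $u$ and $v$, so parallel edges agree. Copying labels shows that the value does not decrease.

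Given a labelling of the new game, let $p_u$ be the distribution of labels on the left copies of the edges at $u$. Let $p_e$ be their distribution on the neighbours $e'$ of $e$. Define $p'_v$ and $p'_e$ in the same way on the right. The eigenvalue bound gives $\mathbb E_e\|p_e-p_u\|_2^2\le\delta^2$, and likewise on the right. The fraction of satisfied edges is therefore
$$\mathbb E_e\langle\sigma_{uv}p_e,p'_e\rangle\le\mathbb E_e\langle\sigma_{uv}p_u,p'_v\rangle+2\delta.$$
The last expectation is achieved by a random labelling of the old game, so it is at most the old value. □

For $f:\mathbb Z_q^R\to[0,1]$, the *low-degree influence* $\mathrm{Inf}_i^{\le\Delta}(f)$ is the sum of $|\hat f(\xi)|^2$ over those $\xi$ with $\xi_i\ne0$ and at most $\Delta$ nonzero coordinates. It is convex in $f$ and at most 1, and its sum over $i$ is at most $\Delta$.

**Theorem A3 (Mossel [15, Theorem 1.14 and Section 6]).** *Let $Q\subseteq\mathbb Z_q^m$ be connected under changes of a single coordinate, and suppose that the uniform distribution on $Q$ has uniform marginals. There are $\tau>0$ and $\Delta$, depending only on $Q$, with the following property. If $f:\mathbb Z_q^R\to[0,1]$ has mean at least $1/4$ and $\mathrm{Inf}_i^{\le\Delta}(f)\le\tau$ for all $i$, then*
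$$\mathbb E\prod_{j=1}^m f(z^j)>0,$$
*where the tuples $(z_i^1,\dots,z_i^m)$, for $i\in[R]$, are independent and uniform on $Q$.*

This is the standard low-degree form of the cited theorem. Connectedness bounds the correlations occurring there by some $\rho<1$. Applying noise of rate $\zeta$ to $f$ changes the expectation by at most $m\max_n\rho^n(1-(1-\zeta)^n)$, which tends to 0 with $\zeta$. The ordinary influences of the noisy function are at most $\tau+(1-\zeta)^{2\Delta}$.

### A.3. Hardness of approximation

Fix $h\ge2$, and put $q=2h$ and $m=q-1$. Let $Q$ consist of the tuples in $\mathbb Z_q^m$ whose $m$ cyclic increments all lie in $\{1,2\}$.

The increments sum to a multiple of $q$, so exactly one of them is 2. Adding 1 to the entry just before that increment moves the 2 back by one place. Doing this $m$ times translates the tuple by 1. Hence $Q$ is connected. It is invariant under translation, so its marginals are uniform.

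Choose constants in the following order:

1. $\tau$ and $\Delta$ from Theorem A3;
2. $\delta$ with $3\delta<\tau^2/(12\Delta)$;
3. $d$ from Lemma A2;
4. $\varepsilon=1/(hq\,d^{2q})$.

Given a game from Lemma A2, let $G$ have vertex set $V\times\mathbb Z_q^R$. Put an arc from $(v,x)$ to $(v',x')$ whenever $v$ and $v'$, possibly equal, have a common neighbour $u$ with
$$x'\circ\sigma_{uv'}-x\circ\sigma_{uv}\in\{1,2\}^R.$$
There are no loops. Build the comb of Section A.1 with this $h$ and with $W=h\mu$. The construction has polynomial size.

**Lemma A4.** *If the game has value at most $3\delta$, then $k\ge Wh\nu/2$.*

**Proof.** By Lemmas 3.3 and A1, it suffices to show that $\varphi\ge\nu/2$. Suppose instead that an acyclic set $S$ contains at least half of the vertices. Let $f_v(x)$ indicate that $(v,x)\in S$, and define
$$\bar f_u(z)=\mathbb E_{v\sim u}\,f_v(z\circ\sigma_{uv}^{-1}).$$
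By regularity, at least a third of the functions $\bar f_u$ have mean at least $1/4$. Moreover, $\mathbb E\prod_j\bar f_u(z^j)=0$, because a positive term would give a closed walk in $S$.

By Theorem A3, each of these $u$ has a coordinate $i$ with $\mathrm{Inf}_i^{\le\Delta}(\bar f_u)>\tau$. Label $u$ by $i$. By convexity, at least a fraction $\tau/2$ of its edges $uv$ satisfy $\mathrm{Inf}_{\sigma_{uv}(i)}^{\le\Delta}(f_v)\ge\tau/2$.

Each $f_v$ has at most $2\Delta/\tau$ coordinates of low-degree influence at least $\tau/2$. Label $v$ by a random one, if there is any, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac13\cdot\frac\tau2\cdot\frac{\tau}{2\Delta}>3\delta,$$
a contradiction. □

**Lemma A5.** *If the game has value at least $1-\varepsilon$, then $k\le11W\nu$.*

**Proof.** Fix a labelling $\psi$ of value at least $1-\varepsilon$. For $w=(v,x)$, let $c(w)=x_{\psi(v)}\in\{0,\dots,q-1\}$. Call an arc $w\to w'$ *good* if $c(w')-c(w)\in\{1,2\}$ modulo $q$, and *bad* otherwise. An arc defined by two satisfied edges is good.

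Let $\operatorname{dist}(w)$ be the length of a shortest directed path from the head of a bad arc to $w$, or $\infty$ if there is none. At most $\varepsilon d|V|$ edges are violated. So at most $\varepsilon d^2|V|$ elements of $V$ occur as first coordinates of heads of bad arcs. Along an arc, the first coordinate has at most $d^2$ possible successors. The fraction of vertices with $\operatorname{dist}(w)<q$ is therefore at most $\varepsilon q\,d^{2q}=1/h$.

Let $\theta_0(w,t)$ be the least integer that is at least $2t$ and congruent to $c(w)$ modulo $q$. Give column $(w,t)$ the time
$$\theta(w,t)=\max\{\theta_0(w,t),\ 2t+q-\operatorname{dist}(w)\}.$$
This is nondecreasing in $t$. We claim that $\theta(w,t)<\theta(w',t+1)$ for every arc $w\to w'$.

- The second term of $\theta(w,t)$ is less than $\theta(w',t+1)$, since $\operatorname{dist}(w')\le\operatorname{dist}(w)+1$.
- If the arc is good, with increment $a\in\{1,2\}$, then $\theta_0(w',t+1)-a$ is at least $2t$ and congruent to $c(w)$. Hence $\theta_0(w,t)<\theta_0(w',t+1)$.
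- If the arc is bad, then $\operatorname{dist}(w')=0$, so $\theta_0(w,t)<2t+q<\theta(w',t+1)$.

Sorting the columns by $\theta$, then by $w$, then by $t$, therefore gives a column order $\pi$.

If $\operatorname{dist}(w)\ge q$, then $\theta(w,t)=\theta_0(w,t)\in\{c(w),c(w)+q\}$ for all $t\le h$. In that case $Z_w$ contributes at most 1 to $\mathrm{br}(\pi)$. Each of the at most $\nu/h$ other vertices contributes at most $h$. Thus $\mathrm{br}(\pi)\le2\nu$ and $g(\pi)\le4\nu$. There are $W$ auxiliary leaves, so Lemma 3.3 gives
$$k\le4(W+2)\nu+3W\le11W\nu.\qquad□$$

By Lemmas A4 and A5, approximating $k$ within any factor smaller than $h/22$ is NP-hard under the conjecture. Since $h$ is arbitrary, this completes the proof of Theorem 4.1. □
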